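# Approximating the COLORING Semidefinite Program and the Lovász Theta Function within $n^{1/2-\delta}$ is P-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of graph COLORING can be solved in polynomial time, but the guarantees of the space-saving methods for it deteriorate as the number of colors grows. We show that some deterioration is unavoidable unless all of P has small-space algorithms. For every fixed $\delta>0$, approximating the vector chromatic number of an $n$-node graph within ratio $n^{1/2-\delta}$ is P-complete under deterministic logspace reductions. The same holds for the Lovász theta function.

Therefore the COLORING relaxation of a general graph cannot be solved to any fixed relative error in polylogarithmic space, unless every problem in P can be solved in polylogarithmic space. Nor can it be done in NC unless P = NC. The hard graphs have polynomially large vector chromatic number.

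## 1 Introduction

Semidefinite programming entered combinatorial optimization through Lovász's theta function $\vartheta(G)$ [17], which yields polynomial-time algorithms for cliques and colorings in perfect graphs [8]. It later gave the approximation algorithms of Goemans and Williamson for MAXCUT [7] and of Karger, Motwani, and Sudan for COLORING [13]. The COLORING relaxation assigns unit vectors to the nodes so as to minimize the largest inner product on an edge. Its optimum is written $-1/(\chi_v(G)-1)$, and $\chi_v(G)$ is called the *vector chromatic number*.

Klein and Lu gave fast approximate solvers for both relaxations [14], and then asked how much space is needed [15]. They solved the MAXCUT relaxation in $O(n^{1.5})$ space beyond the input. For COLORING they call the MAXCUT solver with accuracy about $\epsilon/k$, where $\epsilon$ is the relative error and $k$ is the number of colors. Their space bound for MAXCLIQUE on perfect graphs accordingly contains a factor $k^2$. Later work saves memory by sketching [25] and by Gaussian sampling [22]. Multiplicative weights has also recently been used to color perfect graphs [1].

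For MAXCUT at fixed accuracy, polylogarithmically many matrix exponentials suffice [2]. Such computations parallelize, and hence fit in polylogarithmic space. Positive linear and semidefinite programs have parallel approximation schemes whose depth does not grow polynomially with the width of the program [18, 10]. One may therefore hope to remove the dependence on $k$ for COLORING, at least when only a coarse estimate is wanted.

In this paper we show that even a very coarse estimate is as hard as any polynomial-time computation. Let $\bar G$ denote the complement of $G$.

**Theorem 1** *Fix $\gamma>0$. There is a deterministic logspace algorithm that maps a Boolean circuit, together with its input bits, to a graph $G$ with the following properties, where $n$ is the number of nodes of $G$.*

- *If the circuit outputs 1, then $\vartheta(\bar G)\le n^{\gamma}$ and $n^{1-\gamma}\le\chi_v(\bar G)\le\vartheta(G)$.*
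- *If the circuit outputs 0, then $\vartheta(\bar G)\ge n^{1/2-\gamma}$ and $\chi_v(\bar G)\le\vartheta(G)\le n^{1/2+\gamma}$.*

A random graph has $\vartheta=\Theta(\sqrt n)$ [11]. So it is P-complete to distinguish values near that of a random graph from values near either end of the range $[1,n]$.

An algorithm has *ratio* $\rho$ if its output lies between the true value and $\rho$ times the true value. Space is counted in bits, and the input is read-only.

**Corollary 2** *Fix $0<\delta<1/2$. Approximating $\chi_v$ or $\vartheta$ within ratio $n^{1/2-\delta}$ on general $n$-node graphs is P-complete. If either can be done in polylogarithmic space, in space $n^{o(1)}$, or in NC, then every language in P can be decided within the same kind of bound.*

The closest earlier results that we know concern general linear programs, which are P-hard to solve [5] and to approximate [21]. Those reductions may write down arbitrary constraints, and their infeasible instances can be exponentially close to feasible. Here the instance must be an unweighted graph, and the answer must survive an error of a polynomial factor.

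## 2 Overview

### 2.1 Obtaining a margin

In the usual linear program for a circuit, the error at a gate can be the sum of the errors at its inputs, so errors double with each layer. We instead follow a single function, a fingerprint, that is nearly the indicator of the event that the first $j$ gates are all correct. It loses only an additive amount at each gate. Kalai, Raz, and Rothblum [12] used error-correcting codes against the same doubling in no-signaling proofs.

Our fingerprint is a small-bias set [19], built from derandomized squaring [20] and parities along expander walks (see [23]). We show that its small bias has a sum-of-squares proof of degree four in polynomially many parities. This gives a P-hard semidefinite program with an inverse-polynomial margin.

### 2.2 From a margin to a ratio

The nodes of our graph are words of length $R$. Two words typically collide in few positions, and each collision may name an entry of the semidefinite program. Two words are adjacent if their collisions spell out at most $C$ of the equations, plus one extra term equal to $-1$.

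A solution of the program then gives $\vartheta(\bar G)\le R+1$. If there is no solution, we use polynomial extrapolation to turn the dual certificate into signed edge weights. The resulting matrix is positive semidefinite on functions of up to $C$ positions, and it is tiny on the orthogonal complement. The decomposition used is the one underlying Delsarte's analysis of the Hamming scheme [4].

### 2.3 Sampling

There are exponentially many words, and we keep $n=R^{2C}$ of them. Sampling from a graph product is a standard device [3, 6]. The sampling noise is about $\sqrt n$, which accounts for the exponent $1/2$. We show that a good sample can be found in logarithmic space.

### 2.4 Outline

Section 3 collects definitions and tools. Sections 4 and 5 give the hard semidefinite program, and Section 6 puts it in a regular form. Sections 7 and 8 construct the graph. Sections 9 and 10 prove Theorem 1 and Corollary 2.

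## 3 Preliminaries

Let $J$ be the all-ones matrix. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the sum of absolute values of the entries, and $\mathrm{Sym}\,A=(A+A^T)/2$. A matrix whose absolute row and column sums are at most $s$ has norm at most $s$.

The number $\vartheta(G)$ is the least $t$ such that $tI+W-J\succeq0$ for some symmetric $W$ that is zero outside the edges of $G$. The matrix $(tI+W-J)/(t-1)$ is feasible for the COLORING relaxation of $\bar G$, so $\chi_v(\bar G)\le\vartheta(G)$. Also $\vartheta(G)\vartheta(\bar G)\ge n$ [17].

**Lemma 1** *Suppose $X\succeq J$, every diagonal entry of $X$ is $a$, and $X_{ij}=0$ on the edges of $G$. Then $\vartheta(\bar G)\le a$ and $\chi_v(\bar G)\ge n/a^2$.*

**Proof** For the first bound take $W=X-aI$.

For the second, let $Z=X\circ X$ be the entrywise square. Then $Z-J=(X-J)\circ(X-J)+2(X-J)\succeq0$, so the entries of $Z$ sum to at least $n^2$. They are nonnegative, and they vanish outside the diagonal and the edges of $\bar G$.

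Let $Y$ be the Gram matrix of unit vectors with inner products at most $-1/(k-1)$ on the edges of $\bar G$. Then
$$0\le \mathrm{tr}(YZ)\le na^2-\frac{n^2-na^2}{k-1},$$
so $k\ge n/a^2$. $\square$

We use four standard facts.

**Circuit value.** Evaluating a circuit of NAND gates and constant inputs is P-complete under logspace reductions [16].

**Expanders.** Whenever $N$ is a power of 4, there is a regular undirected multigraph on $N$ nodes whose random-walk matrix has norm at most $1/20$ on the vectors of sum zero. Its degree is a fixed power of 4, and neighbors are computable in logarithmic space. A fixed even power of the Margulis graph will do [9].

**Matrix Chernoff bound.** Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le b$. If $s\ge6\|\sum \mathbb E X_i\|$, then $\Pr[\|\sum X_i\|\ge s]\le d\,2^{-s/b}$ [24].

**Small sample spaces.** Fix $h$ and $c$. From a seed of $O(\log n)$ bits one can generate, in logarithmic space, $n^{O(1)}$ symbols from an alphabet of size $n^{O(1)}$, any $h$ of which are jointly within statistical distance $n^{-c}$ of uniform. It suffices to evaluate a random polynomial of degree less than $h$ over a large enough prime field and reduce modulo the alphabet size.

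## 4 A fingerprint with a sum-of-squares proof

Let $M$ be a power of 4 and let $\eta=1/(4M+2)$. Choose an even $L=O(\log M)$ with $27M(0.95)^L\le\eta$. For $S\subseteq[M]$ and $z\in\{0,1\}^M$ put $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Sums of sets are symmetric differences. We define the following lists of sets, with repetitions allowed.

1. $\mathcal A_0$ consists of the singletons. For $\ell<L$, the list $\mathcal A_{\ell+1}$ has a member $S_\alpha+S_{\alpha'}$ for each directed edge $(\alpha,\alpha')$ of the expander on the members of $\mathcal A_\ell$. We call $\alpha$ the parent of this member.
2. $\mathcal B$ has a member $\sum_{\ell<L}b_\ell S_{\alpha,\ell}$ for each member $\alpha$ of $\mathcal A_L$ and each $b\in\{0,1\}^L$. Here $S_{\alpha,\ell}$ is the ancestor of $\alpha$ in $\mathcal A_\ell$.
3. For $0\le t\le 2L$, the list $\mathcal W_t$ has a member $S_{\beta_1}+\dots+S_{\beta_t}$ for each walk $\beta_0,\dots,\beta_t$ in the expander on the members of $\mathcal B$.

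Let $\mathcal S$ list the sets $S\cap[j]$, for all these $S$ and all $0\le j\le M$. Pad it with copies of $\emptyset$ so that its length is a power of two. That length is $M^{O(1)}$. Membership in a listed set is decidable in logarithmic space, by enumerating the polynomially many singletons of which it is the sum.

A real function on $\{0,1\}^M$ has *degree $d$* if it is a linear combination of products of $d$ characters $\chi_S$ with $S\in\mathcal S$. We write $f\le_d g$ if $g-f$ is a sum of squares of functions of degree $d$. We use three rules.

- Multiplying $f\le_d g$ by a sum of squares of degree $d'$ gives an inequality $\le_{d+d'}$.
- A positive semidefinite quadratic form in functions of degree $d$ is $\ge_d0$. In particular, the square of their average is $\le_d$ the average of their squares.
- A function with values in $\{0,1\}$ is its own square.

**Lemma 2** *Let $\Phi$ be the average of $\chi_S$ over $\mathcal W_{2L}$. Then $z_i\Phi^2\le_4\eta$ for every $i$.*

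**Proof** In each step $A$ is the walk matrix of the relevant expander, and $\Pi$ is the projection onto constant vectors.

*Step 1.* Let $F_\ell$ be the average character of $\mathcal A_\ell$, and let $m_\ell=1-F_\ell$. Then $0\le_1m_\ell\le_12$. From $A\preceq\frac34\Pi+\frac14I$ we get $F_{\ell+1}\le_1\frac34F_\ell^2+\frac14$. Equivalently,
$$m_\ell^2\ge_1 2m_\ell-\tfrac43m_{\ell+1}.$$
Let $\rho=4/5$ and $\mu=\sum_{\ell<L}\rho^\ell m_\ell$. Then $2z_i/M\le_1\mu\le_110$. Since $\sum_{\ell<L}\rho^\ell m_{\ell+1}\le_1\frac54(\mu+2\rho^L)$, we obtain
$$\sum_{\ell<L}\rho^\ell m_\ell^2\ \ge_1\ \tfrac13\mu-4\rho^L. \tag{1}$$

*Step 2.* Let $\psi_\alpha=\prod_{\ell<L}(1+\chi_{S_{\alpha,\ell}})/2$. Expanding the product shows that $\psi_\alpha$ has degree 1. It also shows that the average $\Psi$ of the $\psi_\alpha$ is the average character of $\mathcal B$.

Both $\psi_\alpha$ and $(1+\chi_{S_{\alpha,\ell}})/2-\psi_\alpha$ take values in $\{0,1\}$. For uniform $\alpha$, the ancestor in $\mathcal A_\ell$ is uniform. Hence $\Psi^2\le_1\Psi$ and $1-\Psi\ge_1m_\ell/2$. Multiply the latter by $\rho^\ell m_\ell$, sum over $\ell$, and apply (1). This gives
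$$\mu\Psi^2\ \le_2\ \mu\Psi\ \le_2\ \tfrac56\mu+2\rho^L. \tag{2}$$

*Step 3.* Write $\chi_\beta$ for the character of a member $\beta$ of $\mathcal B$. Define $u^0_\beta=1$ and $u^{t+1}_\beta=\sum_{\beta'}A_{\beta\beta'}\chi_{\beta'}u^t_{\beta'}$. Each $u^t_\beta$ is an average of characters of $\mathcal W_t$, so it has degree 1. Let $\bar u^t$ and $N_t$ be the averages over $\beta$ of $u^t_\beta$ and $(u^t_\beta)^2$. Then $\Phi=\bar u^{2L}$ and $N_0=1$.

We have $A^2\preceq I$, $A(I-\Pi)A\preceq I/400$, and $A^2\preceq\Pi+I/400$. Applying these to the vector $(\chi_\beta u^t_\beta)_\beta$ gives
$$N_{t+1}\le_2N_t,\qquad \mathbb E_\beta(u^{t+1}_\beta-\bar u^{t+1})^2\le_2\frac{N_t}{400},\qquad N_{t+1}\le_2(\mathbb E_\beta\chi_\beta u^t_\beta)^2+\frac{N_t}{400}.$$

Let $t\ge1$. Write $\mathbb E_\beta\chi_\beta u^t_\beta=x+y$, where $x=\Psi\bar u^t$ and $y=\mathbb E_\beta\chi_\beta(u^t_\beta-\bar u^t)$. Then
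$$x^2\le_3\Psi^2N_{t-1},\qquad y^2\le_2N_{t-1}/400,\qquad (x+y)^2\le_21.1x^2+11y^2.$$
Therefore $N_{t+1}\le_3(1.1\Psi^2+0.03)N_{t-1}$. Multiplying by $\mu$ and using (2) and $N_{t-1}\le_21$, we get
$$\mu N_{t+1}\ \le_4\ 0.95\,\mu N_{t-1}+2.2\rho^L.$$
By induction $\mu N_{2L}\le_410(0.95)^L+44\rho^L\le54(0.95)^L$. Finally $z_i\Phi^2\le_2\frac M2\mu N_{2L}\le_4\eta$. $\square$

## 5 A semidefinite program for circuit value

Take a circuit with gates $1,\dots,M$ in topological order, counting the inputs as gates, and with output gate $M$. By padding we may assume that $M$ is a power of 4 and exceeds any required constant. We identify a linear form $\sum Z_{ab}X_{ab}$ with its coefficient matrix $Z$, treating $X_{ab}$ and $X_{ba}$ as different variables.

**Lemma 3** *In logarithmic space one can compute a power of two $r=M^{O(1)}$ and a list of linear forms in an $r\times r$ matrix $X$, each a sum of at most six terms $\pm X_{ab}$, with the following properties.*

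- *If the circuit outputs 1, then all the forms vanish at some $X\succeq0$ with unit diagonal.*
- *If it outputs 0, then some real combination of the forms, with coefficients of total absolute value $O(r^3)$, equals a symmetric matrix $Z\succeq I$.*

**Proof** Write $\chi_j$ for $\chi_{\{j\}}$. For a NAND gate $j$ with inputs $i$ and $i'$, let
$$G_j=2\chi_j+1+\chi_i+\chi_{i'}-\chi_i\chi_{i'}.$$
For an input gate with value $c$, let $G_j=\chi_j-(-1)^c$. Let $G_{M+1}=1+\chi_M$. Each $G_j$ is integer-valued. For $j\le M$ it vanishes exactly when $z$ obeys gate $j$, and $G_{M+1}$ vanishes exactly when $z_M=1$.

A *label* $a$ is a 4-tuple of members of $\mathcal S$, and $\xi_a$ is the product of its four characters. There are $r=|\mathcal S|^4$ labels. Write $G_j=\sum_bG_{j,b}\xi_b$, choosing one label for each term above. The forms are

- $X_{ab}-X_{cd}$, whenever $\xi_a\xi_b=\xi_c\xi_d$, and
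- $\sum_bG_{j,b}X_{ab}$, for every $j$ and every label $a$.

Let $z^*$ be the vector of true gate values. If $z^*_M=1$, take $X_{ab}=\xi_a(z^*)\xi_b(z^*)$.

Now suppose $z^*_M=0$. Let $e=z\oplus z^*$, and let $\Phi_j(z)=\Phi(e_1,\dots,e_j,0,\dots,0)$. This substitution sends $\chi_S$ to $\pm\chi_{S\cap[j]}$, so it preserves degrees. By Lemma 2, $e_i\Phi_j^2\le_4\eta$ for $i\le j$.

Since $\Phi_j=\Phi_{j-1}$ wherever $e_j=0$,
$$\Phi_{j-1}^2-\Phi_j^2=e_j\Phi_{j-1}^2-(e_j\Phi_j)^2\ \le_2\ e_j\Phi_{j-1}^2.$$

For a NAND gate, $e_i+e_{i'}+G_j^2-e_j$ is a nonnegative function of three bits. It is therefore the square of a function of degree 3. Hence
$$e_j\Phi_{j-1}^2\le_42\eta+G_j^2\Phi_{j-1}^2.$$
The same holds for an input gate, because there $e_j\le G_j^2$. Similarly $1\le e_M+G_{M+1}^2$ gives $\Phi_M^2\le_4\eta+G_{M+1}^2\Phi_M^2$. Adding these inequalities and using $\Phi_0=1$, we find
$$\tfrac12\ \le_4\ P,\qquad\text{where }P=\sum_{j=1}^{M+1}G_j^2\Phi_{j-1}^2.$$

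Thus $P-\frac12=\sum(Z_0)_{ab}\xi_a\xi_b$ for some $Z_0\succeq0$, which we may take to be supported on labels with distinct characters. Averaging over the cube gives $\mathrm{tr}\,Z_0\le36(M+1)$. So $Z_1=Z_0+I/(2r)$ represents $P$, and $\|Z_1\|_1=O(rM)$.

On the other hand, $G_j\Phi_{j-1}^2$ is a combination of the $\xi_a$ with coefficients of total absolute value at most 6. So $P$ is also represented by a combination $Z_2$ of forms of the second kind, with total coefficient $O(M)$.

Distinct characters are linearly independent. Hence the entries of $Z_1-Z_2$ sum to zero on each class of pairs $(a,b)$ with the same product $\xi_a\xi_b$. Therefore $Z_1-Z_2$ is a combination of forms of the first kind, with total coefficient $O(rM)$. Take $Z=2rZ_1$. $\square$

## 6 Types and rules

Call a nonempty relation on a finite set *regular* if all row and column sums of its 0/1 matrix are equal. Dividing by that common sum gives a doubly stochastic matrix, which we call the *matrix of the relation*.

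**Lemma 4** *In logarithmic space one can compute from the circuit*

- *a set $\Omega$;*
- *a family $\mathcal T$ of disjoint regular relations on $\Omega$, called types, with matrices $K_\tau$ and a distinguished type $\ominus$;*
- *vectors $c_1,\dots,c_m\in\mathbb N^{\mathcal T}$, called rules, with $\|c_j\|_1\le6$; and*
- *an integer $B=M^{O(1)}$,*

*such that the following statements hold.*

1. *If the circuit outputs 1, there is a positive semidefinite matrix $\varphi$ on $\Omega$ with unit diagonal that has a constant value $x_\tau$ on each type $\tau$. Moreover $x_\ominus=-1$, and $c_j\cdot x=0$ for all $j$.*
2. *If it outputs 0, there is $y\in\mathbb R^m$ with $6\|y\|_1\le B$ such that, for $h=\sum y_jc_j$, the matrix $H=\sum h_\tau K_\tau$ is symmetric and $H\succeq I$.*

**Proof** *Expressing the trace.* Let $r=2^k$, and add new labels $d_0,\dots,d_k$, making $r'\le2r$ labels in all. Add the forms $X_{d_0d_0}-X_{11}$ and $X_{d_{i+1}d_{i+1}}-2X_{d_id_i}$. Add also one variable $t$ and the form $t-3X_{d_kd_k}+X_{d_0d_0}$.

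If the circuit outputs 1, extend $X$ by a diagonal block with $X_{d_id_i}=2^i$. All forms then vanish with $t=\mathrm{tr}\,X=3r-1$.

Suppose it outputs 0. The new forms generate $t+X_{d_0d_0}-3rX_{11}$ with total coefficient $O(r)$. Adding $3rZ$ gives a form
$$t+\sum Z'_{ab}X_{ab}\quad\text{with }Z'\succeq0, \tag{3}$$
obtained with total coefficient $O(r^4)$.

*The types.* Choose a prime $p$ between $r^7$ and $2r^7$, and regard the labels as distinct elements of $\mathbb F_p$. Let $\Omega=\mathbb F_p\times\mathbb F_p^*\times\{\pm1\}$. For $\omega=(u,d,\sigma)$ and a label $a$, put $\omega(a)=u+ad$. A pair $(\omega,\omega')$ has

- type $(a,b,s)$ if $\sigma\sigma'=s$ and $(a,b)$ is the only pair of labels with $\omega(a)=\omega'(b)$;
- type $\oplus$ if $\omega'=\omega$;
- type $\ominus$ if $\omega'$ differs from $\omega$ only in sign.

The affine maps of $\mathbb F_p$, together with the sign change, act transitively on $\Omega$ and preserve types. Given $\omega$, exactly $p-1$ elements $\omega'$ satisfy $\omega'(b)=\omega(a)$ and $\sigma\sigma'=s$. Any further coincidence determines $d'$, so at most $r'^2$ of them fail to have type $(a,b,s)$. Thus the types are nonempty and regular.

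*The rules.* Turn each form into a rule by counting a term $sX_{ab}$ as type $(a,b,s)$ and the term $t$ as type $\oplus$. For all $a,b$, add a *cancelling rule* with one copy each of $(a,b,+)$ and $(a,b,-)$. Let $B=r^5$.

*Statement 1.* Define the $\Omega\times\mathbb F_p$ matrix $U_a$ by $U_a(\omega,z)=\sigma\,[\omega(a)=z]$. For any positive semidefinite $X$, the matrix $\sum X_{ab}U_aU_b^T$ is positive semidefinite. Let $\varphi$ be this matrix divided by $\mathrm{tr}\,X$, for the solution $X$ above. Its values on the types $(a,b,s)$, $\oplus$, and $\ominus$ are $sX_{ab}/\mathrm{tr}\,X$, $1$, and $-1$. So every rule sums to zero.

*Statement 2.* Start from the combination (3) and subtract multiples of the cancelling rules. We reach a vector $h$ with
$$h_\oplus=1,\qquad h_\ominus=0,\qquad h_{(a,b,\pm)}=\pm Z'_{ab}/2,$$
still with total coefficient $O(r^4)$. The count above, applied to rows and to columns, gives
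$$\Big\|K_{(a,b,+)}-K_{(a,b,-)}-\frac{U_aU_b^T}{p-1}\Big\|\le\frac{4r'^2}{p-1}.$$
Hence $H$ is within $O(1/r)$ in norm of
$$I+\frac1{2(p-1)}\sum Z'_{ab}U_aU_b^T\ \succeq\ I.$$
It is symmetric because $K_{(a,b,s)}^T=K_{(b,a,s)}$. Doubling $y$ finishes the proof. $\square$

## 7 The graph on words

Fix a positive integer $C$. From now on, constants in $O(\cdot)$ may depend on $C$. Set
$$E=C(|\mathcal T|+1),\qquad \kappa=CE(2B)^C,\qquad \Lambda=\big(2(m+1)(\kappa B+C)\big)^C.$$
Let $Q$ be the least power of two that is at least $\max(|\Omega|,\Lambda)$, and put
$$R=Q^{12C+2},\qquad q=QR,\qquad n=R^{2C}.$$
All these numbers are polynomial in $M$.

Let $\Gamma=[q]\times\Omega$. A *word* is an element of $\Gamma^R$. A position is a *hit* for a pair of words if their $[q]$-components agree there. If the $\Omega$-components have a type at every hit, the pair has a *pattern* $\nu\in\mathbb N^{\mathcal T}$, which counts the hits of each type. The *allowed patterns* are
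$$\nu(k)=\mathbf 1_\ominus+\sum_jk_jc_j,\qquad k\in\mathbb N^m,\quad \|k\|_1\le C.$$
There are at most $Q$ of them, and each has at most $6C+1$ hits. Two words are *adjacent* if, taken in one order or the other, they have an allowed pattern. No word is adjacent to itself, since $R>6C+1$.

**Lemma 5** *If the circuit outputs 1, there is a matrix $X\succeq J$ indexed by words that has diagonal $R+1$ and vanishes on adjacent pairs.*

**Proof** Let $X(v,v')=1+\sum_i\varphi(\omega_i,\omega_i')$, where $i$ ranges over the hits and $\omega_i,\omega_i'$ are the $\Omega$-components. Each position contributes a positive semidefinite kernel, namely $I_q\otimes\varphi$ applied to the symbols in that position. On the pattern $\nu(k)$ the value is $1+x_\ominus+\sum k_j(c_j\cdot x)=0$. $\square$

We next describe the matrix $K_\nu$ of the relation "having pattern $\nu$". On $\Gamma$, a hit of type $\tau$ has matrix $\bar K_\tau=I_q\otimes K_\tau$. A non-hit, to which we give the type $\emptyset$, has matrix
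$$\bar K_\emptyset=\frac{J-I}{q-1}\otimes\frac J{|\Omega|}.$$
Put $\nu_\emptyset=R-\sum_{\tau\in\mathcal T}\nu_\tau$. A *placement* assigns types to the $R$ positions with the counts $\nu_\tau$. The matrix $K_\nu$ is the average over placements of $\bar K_{\tau_1}\otimes\dots\otimes\bar K_{\tau_R}$.

Let $V$ be the space of functions on $\Gamma$ with mean zero. Each $\bar K_\tau$ fixes the constants and preserves $V$. Let $K'_\tau$ be its restriction to $V$. Then $\|K'_\tau\|\le1$ and $\|K'_\emptyset\|=1/(q-1)$.

The functions on words form the orthogonal sum of the spaces $V_T$ for $T\subseteq[R]$. Here $V_T$ is the tensor product of $V$ in the positions of $T$ and the constants elsewhere. Let $t=|T|$ and $(R)_t=R(R-1)\cdots(R-t+1)$. Then $K_\nu$ acts on $V_T$ as
$$\frac1{(R)_t}\sum_{\tau_1,\dots,\tau_t\in\mathcal T\cup\{\emptyset\}}\ \bigotimes_{i=1}^t(\nu_{\tau_i}-j_i)K'_{\tau_i},\qquad j_i=|\{i'<i:\tau_{i'}=\tau_i\}|. \tag{4}$$
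Indeed, the scalar coefficient is the probability that a random placement gives the types $\tau_1,\dots,\tau_t$ to the positions of $T$.

**Lemma 6** *If $\nu$ is allowed and $|T|>C$, then $K_\nu$ has norm $O(R^{-C-1})$ on $V_T$.*

**Proof** The norm is at most the average over placements of $\prod_{i\in T}\|K'_{\tau_i}\|$. Keep only $C+1$ of the factors. The average is then at most $(6C+1+R/(q-1))^{C+1}/(R)_{C+1}$. $\square$

**Lemma 7** *If the circuit outputs 0, there are real weights $w_k$ with $\sum w_k=1$ and $\sum|w_k|\le\Lambda$ such that $\mathrm{Sym}\sum_kw_kK_{\nu(k)}$ is positive semidefinite on every $V_T$ with $|T|\le C$.*

**Proof** Take $y$, $h$, and $H$ from Lemma 4. For a polynomial $F$ in $m$ variables of total degree at most $C$, Newton's forward difference formula reads
$$F(\kappa y)=\sum_{\|k\|_1\le C}\ \prod_j\binom{\kappa y_j}{k_j}\,(\Delta^kF)(0).$$
Expanding the differences gives $F(\kappa y)=\sum_{\|k\|_1\le C} w_kF(k)$, with weights that do not depend on $F$. Taking $F=1$ shows that $\sum w_k=1$.

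Newton's formula has at most $(m+1)^C$ terms. Each product of binomials has absolute value at most $(\kappa B+C)^C$. Each difference has coefficients of total absolute value at most $2^C$. Thus $\sum|w_k|\le\Lambda$.

Let $1\le t=|T|\le C$. Expression (4) at $\nu=\nu(k)$ is a polynomial in $k$ of degree at most $t$. So $\sum w_kK_{\nu(k)}$ acts on $V_T$ as (4) evaluated at the real vector $\nu=\mathbf 1_\ominus+\kappa h$.

Split each tensor factor into a main part and a remainder.

- For $\tau_i\in\mathcal T$, the main part is $\kappa h_{\tau_i}K'_{\tau_i}$. The remainder has norm at most $C$.
- For $\tau_i=\emptyset$, the main part is zero. The remainder has norm at most $(R+\kappa B+C)/(q-1)\le1$.

Ignore the positive factor $1/(R)_t$. The products of main parts add up to $\kappa^t\big((I_q\otimes H)|_V\big)^{\otimes t}\succeq\kappa^tI$. Since $\|h\|_1\le B$, all the other products together have norm at most
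$$(\kappa B+E)^t-(\kappa B)^t\ \le\ CE(2\kappa B)^{t-1}\ \le\ \kappa^t.$$
This proves the claim for $t\ge1$. On $V_\emptyset$ the operator is the identity. $\square$

## 8 The sampling step

For an allowed pattern $\nu$, let $\pi_\nu$ be the probability that two uniform words have pattern $\nu$. Define
$$f_\nu(v,v')=|\Gamma|^RK_\nu(v,v')=[(v,v')\text{ has pattern }\nu]/\pi_\nu.$$
This is the kernel of $K_\nu$ with respect to the uniform distribution. Write $f_\nu=\ell_\nu+g_\nu$, where $\ell_\nu$ is the kernel of the part acting on the spaces $V_T$ with $|T|\le C$. Explicitly,
$$\ell_\nu(v,v')=\sum_{|T|\le C}\ \mathbb E_{\text{placement}}\prod_{i\in T}\big(|\Gamma|\bar K_{\tau_i}(v_i,v_i')-1\big). \tag{5}$$
By Lemma 6, the operator with kernel $g_\nu$ has norm $O(R^{-C-1})$.

Let $Y=Y(v,v')$ be the number of hits. For fixed $v$ and uniform $v'$ we have $\Pr[Y=s]\le Q^{-s}/s!$. Hence for all constants $c$ and $D$,
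$$\mathbb E\big[(1+Y)^c\,[Y>D]\big]=O(Q^{-D}). \tag{6}$$

**Lemma 8** *We have $1/\pi_\nu=O(R)$ and $|\ell_\nu(v,v')|=O(R(1+Y)^C)$.*

**Proof** Let $s=\|\nu\|_1\le6C+1$, and note that $|\Gamma|/R\le Q^2$. The first bound follows from $\pi_\nu\ge\binom Rs|\Gamma|^{-s}(1-1/q)^R$.

For the second, consider a factor in (5). At a hit, its absolute value is at most $|\Gamma|$ if $\tau_i\in\mathcal T$, and is 1 if $\tau_i=\emptyset$. At a non-hit, the two absolute values are $1$ and $1/(q-1)$.

A given sequence of $t$ types has probability at most $\prod_i\nu_{\tau_i}/(R)_t$. So the sets of size $t$ contribute at most
$$\frac{\big((s+1)(Y|\Gamma|+R)\big)^t}{(R)_t}=O\big((1+YQ^2)^t\big).$$
The bound follows since $Q^{2C}\le R$. $\square$

**Lemma 9** *In logarithmic space one can compute words $v^1,\dots,v^n$ such that, for every allowed $\nu$, the $n\times n$ matrix $\big(g_\nu(v^i,v^j)\big)$ has norm at most $3R^{C+4}$.*

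**Proof** The diagonal entries are $O(R^{C+1})$ by Lemma 8. Let $G_\nu$ be the matrix with its diagonal set to zero. It suffices to obtain $\|G_\nu\|\le2R^{C+4}$.

*Two truncations.* Fix a constant $D$ with $Q^D\ge n^{4C}$. Let $g^\circ_\nu=g_\nu\cdot[Y\le D]$. Then $|g^\circ_\nu|=O(R)$. By (6), Lemma 8, and the bound by row and column sums, its operator norm is still $O(R^{-C-1})$.

Next, $\pi_\nu f_\nu$ is a sum over placements. Each summand indicates that the placed hits occur with the right types and that there are no other hits. Replace the indicator of no other hits by
$$\sum_{|U|\le D}(-1)^{|U|}\,[\text{every position of }U\text{ is a hit}],$$
where $U$ ranges over sets of other positions. This turns $f_\nu$ into a function $\tilde f_\nu$, and we put $\tilde g_\nu=\tilde f_\nu-\ell_\nu$. This function has three properties.

- It is a sum of polynomially many polynomially bounded terms, each depending on $O(1)$ positions.
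- It equals both $g_\nu$ and $g^\circ_\nu$ when $Y\le D$.
- It is always $O(R(1+Y)^{O(1)})$ in absolute value.

Define $G_\nu^\circ$ and $\tilde G_\nu$ from these kernels in the same way as $G_\nu$.

*Independent words.* Suppose first that the words are independent and uniform. Consider a block of $G^\circ_\nu$ whose row indices are disjoint from its column indices.

For each row $i$, regard $a_i=g^\circ_\nu(v^i,\cdot)$ as a vector in $L^2(\Gamma^R)$ with the uniform distribution. This space has dimension $2^{O(R\log R)}$. We have $\|a_i\|^2=O(R^2)$ and $\|\sum\mathbb E\,a_ia_i^*\|=O(nR^{-2C-2})=O(1)$. By the matrix Chernoff bound, $\|\sum a_ia_i^*\|\le R^4$ except with probability $2^{-R}$.

Fix such rows. The columns $b_j$ of the block are independent, with $\|b_j\|^2=O(nR^2)$. The matrix $\mathbb E\,b_jb_j^T$ is the Gram matrix of the $a_i$, so its norm is at most $R^4$. A second application of the bound gives $\|\sum b_jb_j^T\|\le6nR^4$ except with probability $2^{-R}$. The block then has norm at most $3R^{C+2}$.

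Repeatedly halving the index set splits $G_\nu^\circ$ into fewer than $2n$ such blocks, arranged in $\log_2n$ levels. The blocks of one level share no rows or columns. So $\|G^\circ_\nu\|\le3R^{C+2}\log_2n$ except with probability $4n2^{-R}$, and the norm is always $O(nR)$.

By (6), each entry of $\tilde G_\nu-G^\circ_\nu$ has $L^{2C}$-norm $O(R/n^2)$. Therefore
$$\mathbb E\|\tilde G_\nu\|^{2C}=O\big((R^{C+2}\log n)^{2C}\big).$$
Put $\Theta=R^{2C(C+4)}$. Since $n=R^{2C}$ and there are at most $Q$ allowed patterns, for large $M$ we have
$$\mathbb E\sum_\nu\mathrm{tr}\big((\tilde G_\nu^T\tilde G_\nu)^C\big)\le\Theta/4. \tag{7}$$

*A short seed.* The random variable in (7) is a sum of polynomially many polynomially bounded terms, each depending on $O(1)$ of the $nR$ symbols. Generate the symbols from a small sample space with large enough constant parameters. The expectation in (7) then changes by at most 1.

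A union bound over pairs of words and sets of $D+1$ positions shows that some pair has more than $D$ hits with probability at most $2n^2Q^{-D-1}<1/4$. By Markov's inequality, some seed therefore has $\tilde G_\nu=G_\nu$ for all $\nu$ and also satisfies
$$\sum_\nu\mathrm{tr}\big((G_\nu^TG_\nu)^C\big)\le\Theta. \tag{8}$$

*Finding the seed.* The number $\pi_\nu$ is an explicit product, and (5) has polynomially many terms once the placements are grouped by their types on $T$. So the entries of $G_\nu$ can be computed to any inverse-polynomial accuracy with $O(\log n)$-bit arithmetic. The left side of (8) is a sum of polynomially many products of $2C$ entries, so it can be computed to within 1 in logarithmic space.

Try all seeds, and keep the first whose estimate is at most $\Theta+1$. For that seed, $\|G_\nu\|\le(\Theta+2)^{1/(2C)}\le2R^{C+4}$. $\square$

## 9 The overall reduction

**Proof of Theorem 1** Let $C=\lceil3/\gamma\rceil$. The reduction has three steps.

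1. Compute the types and rules of Lemma 4.
2. Compute the words $v^1,\dots,v^n$ of Lemma 9.
3. Output the graph $G$ on $[n]$ in which $ij$ is an edge when $v^i$ and $v^j$ are adjacent.

Each step runs in logarithmic space, so their composition does too. The objects $\varphi$, $y$, and $w_k$ occur only in the analysis.

Suppose the circuit outputs 1. Evaluate the matrix of Lemma 5 on the chosen words and apply Lemma 1. We get
$$\vartheta(\bar G)\le R+1\le n^\gamma,\qquad \chi_v(\bar G)\ge n/(R+1)^2\ge n^{1-\gamma}.$$

Suppose the circuit outputs 0. With the weights of Lemma 7, let
$$W=\mathrm{Sym}\Big(\sum_kw_kf_{\nu(k)}(v^i,v^j)\Big)_{i,j}.$$
This matrix is zero outside the edges of $G$. Split each $f_\nu$ as $\ell_\nu+g_\nu$.

In $\sum w_k\ell_{\nu(k)}$, the space $V_\emptyset$ contributes the constant kernel 1. By Lemma 7, the other spaces contribute a kernel whose symmetric part is positive semidefinite, and this remains true on any list of words. By Lemma 9, the $g$-terms contribute a matrix of norm at most $3\Lambda R^{C+4}\le R^{C+5}$. Therefore $R^{C+5}I+W-J\succeq0$, and
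$$\vartheta(G)\le R^{C+5}\le n^{1/2+\gamma}.$$

The remaining inequalities follow from $\chi_v(\bar G)\le\vartheta(G)$ and $\vartheta(G)\vartheta(\bar G)\ge n$. $\square$

## 10 The space required for VECTOR COLORING

**Proof of Corollary 2** Both parameters can be computed to any fixed accuracy in polynomial time [8, 13].

For hardness, take $\gamma<\delta/2$ in Theorem 1. The two cases differ by a factor of at least $n^{1/2-2\gamma}>n^{1/2-\delta}$, both in $\chi_v(\bar G)$ and in $\vartheta(G)$. So one call to an approximation algorithm decides circuit value. Polylogarithmic space, space $n^{o(1)}$, and NC are each closed under logspace reductions. $\square$

A feasible solution of the COLORING relaxation with relative error $\epsilon<1$ determines $\chi_v$ within ratio $1/(1-\epsilon)$. Corollary 2 therefore applies to every fixed relative error. In particular, a solver for $k$-colorable graphs that used space $k^{o(1)}\log^{O(1)}n$ would put all of P in space $n^{o(1)}$.

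The result has three limits. It needs $k$ to grow with $n$, and it makes no claim about perfect graphs. The reduction has a large polynomial blow-up, so it does not show that the $n^{1.5}$ bound of [15] is necessary. Finally, ratios between $n^{1/2}$ and the trivial ratio $n$ are not covered.
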